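# Path Following without Flatness: Time-Scaled Quasi-Static Transverse Linearization for a Class of Systems with One Degree of Underactuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-static transverse feedback linearization (QSTFL) makes the errors transverse to a closed motion exactly linear without controller states. It was introduced for the quadrotor, where it rests on differential flatness. We remove the flatness requirement for a class of mechanical systems, at the price of differentiating the errors with respect to a path parameter instead of time. The systems have $N\ge3$ degrees of freedom and $N-1$ inputs, and the periodic motion must satisfy an explicit pointwise condition. Near the whole orbit, one invertible quasi-static feedback then turns the $2N-1$ transverse states into any prescribed controllable linear system. For dynamics quadratic in the velocity, the condition is governed by one quadratic form. If the form is indefinite along the path and the condition holds at one instant, then an arbitrarily small perturbation of the motion satisfies it at all instants. Where the form is definite and the unactuated momentum is nonzero, no such linearization exists in time or in a path parameter that depends only on the configuration. The class covered contains systems that are not flat.

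## I. Introduction

Following a closed path with a prescribed speed and posture amounts to stabilizing a closed orbit in the state space. Transverse feedback linearization [2], [3] does this by making the dynamics transverse to the orbit linear and controllable. With static feedback, it requires restrictive involutivity conditions. Al Lawati and Akhtar [1] used quasi-static feedback [4], [5] instead. They obtained eleven exactly linear transverse states for a quadrotor, with no controller states.

Their design depends on the flatness of the quadrotor. Flatness, however, concerns time-parameterized trajectories, and path following has no clock. This raises the question of whether QSTFL needs flatness at all. We study it for mechanical systems with one degree of underactuation.

For these systems, configuration flatness is characterized in [6], and quasi-static linearization of the configuration flat ones is treated in [7]. Flatness has also been established for particular models, such as a surface vessel [8]. The general methods of orbital stabilization [9], [10] use a first-order approximation of the transverse dynamics.

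The closest exact result is due to Finet and Praly [11]; see also [12]. They assume that the mass matrix does not depend on the unactuated coordinate. After changing the time scale, they linearize the dynamics transverse to a particular one-dimensional manifold by dynamic extension. We use the same idea of changing the time scale, which also underlies orbital flatness [13]. For $N=3$, our local step is related to the theorem of Martin and Rouchon on driftless systems with five states [14].

The assumption of [11] forces a certain quadratic form to vanish identically. Our result also applies when that form is indefinite, which is an open condition on the model. It needs no symmetry and no controller states, and it holds around the entire orbit. The main contributions are:

1. time-scaled QSTFL around every periodic motion satisfying Assumption 1, with an arbitrary controllable pair as normal form (Theorem 7);
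2. a signature test for dynamics quadratic in the velocity, giving a density result in the indefinite case and an obstruction to two kinds of linearization in the definite case (Theorem 8);
3. under stronger hypotheses, a controller with the triangular structure of [1] that keeps the set of all nearby motions along the path invariant (Theorem 3).

## II. Notation and Math Preliminaries

### A. Notation

Smooth means $C^\infty$. We write $\mathbb S=\mathbb R/T\mathbb Z$, and periodic coefficients have period $T$. A variable used as a subscript denotes a partial derivative. For a one-form $a$, we write $\iota_v da=da(v,\cdot)$.

### B. Math Preliminaries

For a control system with state $x$ and input $u\in\mathbb R^m$, let $\mathcal J$ be the space of sequences $(x,u,\dot u,\dots)$ with the product topology. A function on $\mathcal J$ is *smooth* if it is locally a smooth function of finitely many entries. Its time derivative is computed from the system equations. A family of smooth functions is a *coordinate system* on an open set if it maps that set homeomorphically onto an open subset of the corresponding product space, with smooth inverse.

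A *phase* is a smooth function $\xi$, with values in $\mathbb R$ or $\mathbb S$, such that $\dot\xi>0$. Primes and superscripts $(j)$ denote derivatives with respect to the phase in use. Thus $y'=\dot y/\dot\xi$. We set $\bar y=(y,y',y'',\dots)$.

**Definition 1.** An *orbital chart* consists of a phase $\xi$ and a smooth $\mathbb R^m$-valued function $y$ such that $(\xi,\bar y)$ is a coordinate system.

This is orbital flatness [13]. In a chart, solutions of the system correspond to arbitrary functions $y(\xi)$ whose jets lie in the image of the chart.

We use the generalized inverse function theorem [15] in the following form. If a family is a coordinate system near each point of a compact set and is injective on that set, then it is a coordinate system near the whole set. The usual proof applies because $\mathcal J$ is metrizable. We also need a factorization theorem.

**Theorem 1 (Ballantine [16]).** Every real square matrix with positive determinant is a product of five real symmetric positive definite matrices.

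## III. Modeling

Let $Q$ be a manifold of dimension $N\ge3$. Put $m=N-1$ and $n=2N-1$. We consider a smooth second-order system, written in local coordinates as

$$\ddot q=f(q,\dot q)+G(q)u,\qquad u\in\mathbb R^m,\quad \operatorname{rank}G=m. \tag{1}$$

Its state is $x=(q,v)\in TQ$, where $v=\dot q$.

Locally, choose a one-form $a$ with $\ker a=\operatorname{im}G$. The *unactuated momentum* is $\pi=a(v)$. Its time derivative does not contain $u$:

$$\dot\pi=\phi(q,v). \tag{2}$$

A curve $q(t)$ solves (1) for some input exactly when it solves (2), and that input is unique. For a Lagrangian $L$ of the form kinetic minus potential energy, with $q_1$ unactuated, one may take $\pi=L_{\dot q_1}$ and $\phi=L_{q_1}$.

**Definition 2.** A nowhere-zero local vector field $e$ on $Q$ is *isotropic* if $a(e)=0$ and $s\mapsto\phi(q,v+se(q))$ is affine for all $(q,v)$.

For purely kinetic systems, these are the decoupling vector fields of [17].

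We call (1) *quadratic* if

$$\phi(q,v)=S_q(v,v)+\ell_q(v)+c(q),$$

with $S$ symmetric bilinear and $\ell$ linear. This includes mechanical systems with potential forces, gyroscopic forces and linear damping. Let $S^0$ be the restriction of $S$ to $\ker a$, a form familiar from controllability tests [18]. In a quadratic system, a nowhere-zero field $e$ in $\ker a$ is isotropic exactly when $S^0(e,e)=0$. The Lagrangian systems of [11] have $S^0=0$.

Finally, define a scalar $E$ and a covector $\kappa$ by

$$E=\phi_v v-\phi,\qquad \kappa=\pi\Big(\frac{d}{dt}\phi_v-\phi_q\Big)-E\,\big(\phi_v+\iota_v da\big). \tag{3}$$

The first bracket is an Euler–Lagrange expression, so $\kappa$ does not depend on the coordinates on $Q$. It is a function of $(x,u)$. Multiplying $a$ by a nonvanishing function multiplies $\kappa|_{\ker a}$ by the square of that function.

## IV. Problem formulation

Let $(x^*(t),u^*(t))$ be a smooth $T$-periodic solution of (1) such that $x^*:\mathbb S\to TQ$ is an embedding. Let $\mathcal X^*\subset TQ$ be its orbit, and let $\mathcal J^*\subset\mathcal J$ be the circle formed by its jets. The path $q^*$ may intersect itself.

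**Assumption 1.** For each $t$, there is an isotropic field $e$ near $q^*(t)$ such that, at that instant,

- **A1** $\dot q^*$ and $e$ are linearly independent, and
- **A2** $\kappa(e)\ne0$.

Different instants may use unrelated fields. For an ideal planar rotorcraft and the rotation field, A2 says that the thrust is nonzero and is not tangent to the path (Section VIII). It therefore extends the planar version of the assumptions in [1].

**Problem 1 (Time-scaled QSTFL).** Let $(A_0,B_0)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ be controllable. On a neighborhood of $\mathcal J^*$, find a phase $\xi\in\mathbb S$ and smooth functions $z\in\mathbb R^n$ and $\nu\in\mathbb R^m$ with the following properties.

- **G1** Along the motion, $(\xi,z,\nu)=(t,0,0)$. On the neighborhood,
$$z'=A_0z+B_0\nu. \tag{4}$$
- **G2** Both $(\xi,z,\bar\nu)$ and $(x,\bar\nu)$ are coordinate systems.

By G2 and compactness, there is an integer $s$ such that

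$$u=\varphi(x,\nu,\dots,\nu^{(s)}),\qquad (\xi,z)=\sigma(x,\nu,\dots,\nu^{(s)}) \tag{5}$$

near $\mathcal J^*$, and $\sigma$ is a diffeomorphism in $x$. This is an invertible quasi-static feedback of the physical state in the sense of [5], with $\xi$ in place of $t$.

**Remark 1.** The input $\nu$ is free. Hence (4) describes every solution of (1) whose jets are close to $\mathcal J^*$, and not only the solutions of one closed loop. The normal form differs from that of [1] in its independent variable.

## V. Solution using a QSTFL

We first construct orbital charts near single points of $\mathcal J^*$. We then solve the linear version of Problem 1 and use its solution to join the charts. A chart is called *adapted* if $(\xi,y)=(t,0)$ along the motion.

### A. Local charts

Since time is not prescribed, the speed along the path can be treated as one more unknown in (2). This turns (2) into a single Pfaffian equation.

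**Lemma 2.** If A1 and A2 hold at $t_0$, then there is an adapted orbital chart near the corresponding point of $\mathcal J^*$. Its phase is a function of $q$.

*Proof.* By A1, there are local coordinates

$$q=(\xi,h,w),\quad h\in\mathbb R^{m-1},\qquad e=\partial_w,\qquad q^*(t)=(t,0,0). \tag{6}$$

Put $\omega=\dot\xi$, so that $\dot q=\omega\,(1,h',w')$. Since $a(e)=0$, the momentum $\pi$ does not involve $\dot w$. By isotropy, $\phi=\phi_0+\phi_1\dot w$, where $\phi_0$ and $\phi_1$ do not involve $\dot w$.

Regard $\pi,\phi_0,\phi_1$ as functions of $(\xi,h,h',\omega,w)$, and note that $\pi_\omega=\pi/\omega$. Locally, $\mathcal J$ is the space of jets of functions $(h,\omega,w)$ of $\xi$ that satisfy

$$\pi'-\phi_1w'-\phi_0/\omega=0 \tag{7}$$

and its derivatives. With $\beta=\pi_w-\phi_1$, equation (7) has the form

$$\frac{\pi}{\omega}\,\omega'+\beta w'+\Gamma(\xi,h,h',h'',\omega,w)=0 .$$

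Since $a(\partial_w)\equiv0$, we have $da(v,\partial_w)=-\pi_w$. Along the motion, $\omega=1$ and $\dot w=0$, so (3) gives

$$\kappa(e)=\pi\,(\dot\phi_1-\phi_{0,w})+\beta\,(\phi_{0,\omega}-\phi_0). \tag{8}$$

By A2, $(\pi,\beta)\neq(0,0)$. Therefore

$$V=\pi\,\partial_w-\beta\omega\,\partial_\omega$$

is a nonzero vector field on the $(\omega,w)$-plane, with parameters $(\xi,h,h')$. Rectify it smoothly in these parameters. This gives coordinates $(\zeta,\rho)$ on the plane with $V=\partial_\rho$.

The nonzero form $(\pi/\omega)\,d\omega+\beta\,dw$ annihilates $V$. On each plane it therefore equals $\mu\,d\zeta$, with $\mu\ne0$. Thus the left side of (7) is $\mu(\zeta'-\Xi)$ for a smooth function $\Xi$, and (7) becomes

$$\zeta'=\Xi(\xi,h,h',h'',\zeta,\rho). \tag{9}$$

We claim that $\Xi_\rho\ne0$ at the given point. Set $h\equiv0$, and consider on $(\xi,\omega,w)$-space the form

$$\alpha=d\pi-\phi_1\,dw-(\phi_0/\omega)\,d\xi=\mu\,(d\zeta-\Xi\,d\xi).$$

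Let $Y=(1,0,0)$ be the velocity of the motion in this space. Both $V$ and $Y$ lie in $\ker\alpha$ along the motion. The first expression for $\alpha$ and (8) give

$$d\alpha(V,Y)=\pi\dot\phi_1-V(\phi_0/\omega)=\kappa(e).$$

The second expression gives $d\alpha(V,Y)=-\mu\,\Xi_\rho$. The claim follows from A2.

By the implicit function theorem, (9) is equivalent to an equation $\rho=R(\xi,h,h',h'',\zeta,\zeta')$. Hence the jets of $(h,\zeta)$ are unconstrained and determine the point of $\mathcal J$ smoothly. If $\zeta^*(t)$ is the value of $\zeta$ along the motion, then $\xi$ and $y=(h,\zeta-\zeta^*(\xi))$ form the required chart. ∎

When one such chart covers the whole motion, it yields a controller directly.

**Theorem 3.** Suppose that coordinates (6), with $\xi\in\mathbb S$ and $\partial_w$ isotropic, exist near the whole path. Suppose also that $\pi\,\kappa(\partial_w)\ne0$ along the motion. Then there is a function $\zeta(x)$ such that

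$$z=(h,h',\zeta,\zeta',\zeta''),\qquad \nu_1=h'',\qquad \nu_2=\zeta'''$$

satisfy G1 and G2 for the corresponding Brunovský pair. For any gain $K_1$, the choice $\nu_1=-K_1(h,h')$ makes $\{h=h'=0\}$ locally invariant, whatever $\nu_2$ is. Adding $\nu_2=-K_2(\zeta,\zeta',\zeta'')$ gives a static state feedback.

*Proof.* Since $\pi\ne0$, we may normalize $a(\partial_\xi)=1$ near the whole path, and $V$ is transverse to $\{w=0\}$. Let $\zeta$ be the value of $\omega-1$ at the point where the integral curve of $V$ meets $\{w=0\}$. As in Lemma 2,

$$\zeta'=\Xi(\xi,h,h',h'',\zeta,w),\qquad \Xi_w\ne0 .$$

The functions $(\xi,h,h',\zeta,w,w')$ are coordinates for $x$, and $(\xi,\bar h,\zeta,\bar w)$ are coordinates on $\mathcal J$. Differentiating twice gives

$$\zeta''=\Xi_w w'+\Upsilon_1(\xi,h,h',\zeta,w,\nu_1,\nu_1'),\qquad \nu_2=\Xi_w w''+\Upsilon_2(x,\nu_1,\nu_1',\nu_1'').$$

These relations and their derivatives are triangular in $\bar w$, with diagonal entry $\Xi_w$. We may therefore replace $(w'',w''',\dots)$ by $\bar\nu_2$, and then $(w,w')$ by $(\zeta',\zeta'')$. This proves G2, and G1 holds by construction.

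If $\nu_1=-K_1(h,h')$, then $h$ solves a homogeneous linear equation, which proves invariance. In this case $\nu_1'$ and $\nu_1''$ are linear functions of $(h,h')$. Hence $\zeta'$, $\zeta''$, the stated $\nu_2$, and finally $u$ are functions of $x$. ∎

In general, $\pi$ and $\kappa(e)$ change sign along a closed motion. One must then pass between charts that have different outputs and different phases.

### B. The linear problem

The manifold $TQ$ is orientable. Hence there are tubular coordinates $(\theta,\eta)\in\mathbb S\times\mathbb R^n$ in which $x^*(t)=(t,0)$. Put $\tilde u=u-u^*(\theta)$. With $\theta$ as phase, the linearization of (1) along the motion is a periodic system

$$\eta'=A(\theta)\eta+B(\theta)\tilde u. \tag{10}$$

Let $b_1,\dots,b_m$ be the columns of $B$, and put $\nabla b=b'-Ab$.

Write $O(k)$ for a smooth function that vanishes to order $k$ on $\mathcal J^*$. Differentiation with respect to a phase preserves this property. In an adapted chart,

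$$\xi=\theta+O(1),\qquad y=L(\eta,\tilde u)+O(2),\qquad (\eta,\tilde u)=Py+O(2),$$

where $L$ and $P$ are linear differential operators. Linearizing the chart and its inverse shows that $L$ and $P$ are mutually inverse maps between solutions of (10) and arbitrary functions $y$. We call $(L,P)$ the *linear part* of the chart.

**Lemma 4.** If an adapted chart exists at $\theta_0$, then

$$\operatorname{span}\{\nabla^l b_j(\theta_0): l\ge0,\ 1\le j\le m\}=\mathbb R^n. \tag{11}$$

*Proof.* Suppose not. Then $\lambda'=-\lambda A$ has a nonzero row solution for which $\lambda B$ vanishes to infinite order at $\theta_0$. Using $P$, write $\lambda\eta=\sum_{j=0}^r C_j\,y^{(j)}$.

Compare coefficients in the identity $(\lambda\eta)'=\lambda B\tilde u$. It follows that $C_r$ and all $C_{j-1}+C_j'$ vanish to infinite order at $\theta_0$. By descending induction, so does every $C_j$. Thus $\lambda\eta(\theta_0)=0$ for every solution of (10). This is impossible, because $\eta(\theta_0)$ is arbitrary. ∎

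The next lemma does not assume constant controllability indices. Its first step is a monodromy assignment of the kind studied in [19], and we adapt the time-invariant argument of Abdelgalil and Georgiou [20]. The other two steps are modeled on Stafford's reduction for modules over differential operators, as used in [21].

**Lemma 5.** Let $m\ge2$, let (11) hold at every $\theta_0$, and let $(A_0,B_0)$ be controllable. There is a substitution with smooth periodic coefficients,

$$\eta=Xz+\sum_j Q_j\nu^{(j)},\qquad \tilde u=K\eta+\sum_j U_j\nu^{(j)},\qquad \det X\ne0, \tag{12}$$

that maps the solutions of (4) bijectively to those of (10). The sums are finite, and the inverse is also a periodic linear differential operator.

*Proof. Step 1: reduction to $A=A_0$.* Let $\Phi$ be the fundamental matrix of $A$ with $\Phi(0)=I$, and put $\tilde B=\Phi^{-1}B$. Choose five nonzero smooth functions $\gamma_i\ge0$, supported in consecutive disjoint subintervals of $(0,T)$. Define

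$$W_i(\theta)=\int_0^\theta\gamma_i\tilde B\tilde B^\top,\qquad M_i=W_i(T).$$

Since $(\Phi^{-1}b)'=\Phi^{-1}\nabla b$, condition (11) makes $M_i$ positive definite.

Let $\mathcal P$ be the set of symmetric positive definite matrices. For $\Sigma_i\in\mathcal P$, set

$$Z_i(\theta)=I+W_i(\theta)(\Sigma_i-M_i^{-1}).$$

Choose $0<\delta<1$ with $\Sigma_i\succeq\delta M_i^{-1}$. Since $0\preceq W_i(\theta)\preceq M_i$, we have

$$I+W_i^{1/2}(\Sigma_i-M_i^{-1})W_i^{1/2}\succeq\delta I .$$

The left side has the same determinant as $Z_i$, so $Z_i(\theta)$ is invertible. The product $Z=Z_5\cdots Z_1$ satisfies $Z(0)=I$ and $Z'=\tilde BU$, where $U$ is smooth and compactly supported in $(0,T)$. Its final value is $M_5\Sigma_5\cdots M_1\Sigma_1$.

For every invertible $H$, we have $\mathcal PH=H^{-\top}\mathcal P$. Moving the factors $M_i$ to the left shows that the possible final values form a set $H_0\mathcal P^5$, with $\det H_0>0$. By Theorem 1, we can arrange that $Z(T)=\Phi(T)^{-1}e^{TA_0}$.

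The gain $K=U(\Phi Z)^{-1}$ extends smoothly and periodically. The matrix $X=\Phi Ze^{-\theta A_0}$ solves

$$X'=(A+BK)X-XA_0,\qquad X(0)=X(T)=I,$$

so it is periodic too. Applying the feedback $K$ and the coordinate change $X$ replaces $A$ by $A_0$. Both operations preserve (11). We assume from now on that $A=A_0$.

*Step 2: elementary moves.* For a periodic vector function $b$, let $\langle b\rangle$ be the $C^\infty(\mathbb S)$-module generated by all $\nabla^l b$. Equivalently, it consists of the finite sums of terms $\nabla^l(cb)$ with $c\in C^\infty(\mathbb S)$.

For a scalar signal $\nu_i$, we have $-b\,\nu_i'=(\nabla b)\nu_i-\nabla(b\,\nu_i)$. Iterating gives

$$(-1)^l\,c\,b_j\,\nu_i^{(l)}=\nabla^l(cb_j)\,\nu_i+\nabla(\mathcal R\nu_i),$$

where $\mathcal R$ is a periodic differential operator. Let $i\ne j$, and substitute

$$\tilde u_j=\nu_j+(-1)^lc\,\nu_i^{(l)},\qquad \tilde u_k=\nu_k\ \ (k\ne j),\qquad \eta=z+\mathcal R\nu_i$$

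into $\nabla\eta=\sum_k b_k\tilde u_k$. The result is a system of the same form, with $b_i$ replaced by $b_i+\nabla^l(cb_j)$.

We can therefore add any element of $\langle b_j\rangle$ to $b_i$. These moves are invertible. Any composition of them has the form (12), with $X=I$ and $K=0$.

*Step 3: reaching $B_0$.* Call $b$ *cyclic* if the vectors $\nabla^lb(\theta)$ span $\mathbb R^n$ at every $\theta$. By a partition of unity, $\langle b\rangle$ then contains all smooth periodic vector functions. We first show that moves can make $b_1$ cyclic.

By compactness, there is an $r$ such that (11) holds everywhere with $l\le r$. Let $k=\max(r,n)$. Let $\mathcal W$ be the finite-dimensional space spanned by the functions $c\,\nabla^lb_j$, where $j\ge2$, $l\le r$, and $c$ is a trigonometric polynomial of degree at most $k$. For $g\in\mathcal W$, consider the equations

$$\lambda\,\nabla^i(b_1+g)(\theta)=0,\qquad i=0,\dots,k. \tag{13}$$

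The unknowns are $\theta$ and a unit row vector $\lambda$, which together range over a compact manifold of dimension $n$.

Let $\mathcal Z$ be the compact set of $(\theta,\lambda)$ at which $\lambda\nabla^lb_j(\theta)=0$ for all $j\ge2$ and $l\le r$. At each point of $\mathcal Z$, some $\lambda\nabla^ib_1(\theta)$ with $i\le r$ is nonzero. Hence (13) has no solution in $\mathcal Z$ when $g$ is small.

Outside $\mathcal Z$, some $\lambda\nabla^lb_j(\theta)$ with $j\ge2$ and $l\le r$ is nonzero. For $g=c\,\nabla^lb_j$, the left sides of (13) are triangular in $c(\theta),\dots,c^{(k)}(\theta)$, with this number on the diagonal. They therefore define a submersion in $g$. The solutions $(\theta,\lambda,g)$ with $(\theta,\lambda)\notin\mathcal Z$ form a manifold of dimension

$$\dim\mathcal W+n-(k+1)<\dim\mathcal W .$$

Its projection to $\mathcal W$ has measure zero. For a small $g$ outside this projection, (13) has no solution, so $b_1+g$ is cyclic.

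Apply this argument to both $B$ and $B_0$, obtaining matrices with cyclic first columns $g_1$ and $g_0$. In the first matrix, use $g_1$ to turn the second column into $g_0$. Use that column to turn the first column into $g_0$. Then use the first column to match all the others with the second matrix. Finally, undo the moves made on $B_0$. Together with Step 1, this gives (12). ∎

### C. Joining the charts

A partition of unity cannot be used to join charts, because a convex combination of invertible differential operators need not be invertible. Instead we shrink each transition map to its linear part. Rescaling arguments of this kind are classical in topology (the Alexander trick) and in algebra [22]. Here the scale varies with the phase and vanishes to infinite order.

**Lemma 6.** Suppose that every point of $\mathcal J^*$ has an adapted chart. Let $L_0,P_0$ be periodic linear differential operators that are mutually inverse between solutions of (10) and arbitrary $\mathbb R^m$-valued functions. Then there is an adapted chart near all of $\mathcal J^*$, with $\xi\in\mathbb S$ and linear part $(L_0,P_0)$.

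*Proof.* In a local chart with linear part $(L,P)$, replace $y$ by $L_0Py$, reading the coefficients as functions of $\xi$. This change has the inverse $LP_0$. The result is an adapted chart with linear part $(L_0,P_0)$.

Divide $\mathbb S$ into finitely many closed arcs, each lying in the domain of such a chart. Consider a common endpoint of two arcs, and shift it to $\xi=0$. The transition $\Theta$ from the left chart to the right chart is determined by

$$\tilde\xi=\xi+F_1(\xi,\bar y),\qquad \tilde y=y+F_2(\xi,\bar y),\qquad F_1=O(1),\quad F_2=O(2).$$

Fix $\delta>0$ so small that $[-2\delta,2\delta]$ lies in the overlap and is disjoint from the corresponding intervals at the other endpoints. Choose a smooth function $\epsilon(\xi)$ that is zero for $\xi\le0$, positive for $\xi>0$, equal to $e^{-1/\xi}$ for small $\xi>0$, and equal to $1$ for $\xi\ge\delta$. On $\{\xi>0\}$, let $D$ be the invertible map on jets induced by $(\xi,y)\mapsto(\xi,\epsilon(\xi)y)$. Define

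$$\Theta_\epsilon=\mathrm{id}\quad(\xi\le0),\qquad \Theta_\epsilon=D^{-1}\Theta D\quad(\xi>0).$$

Near each point $(\xi,0)$ with $\xi\neq0$, this is a smooth invertible change of chart. It remains to examine the origin.

Only finitely many $y^{(j)}$ occur in $F_1$ and $F_2$. Restrict them to a bounded set, and take $\xi>0$ small. Call a smooth function *tempered* if it and each of its partial derivatives are bounded by powers of $1/\xi$. Tempered functions form an algebra. A smooth function of tempered arguments is tempered if the arguments stay in a compact subset of its domain. The product of $\epsilon$ and a tempered function extends smoothly by zero to $\xi\le0$.

Each $(\epsilon y)^{(j)}$ is $\epsilon$ times a tempered function. By Taylor's formula,

$$F_1\circ D=\epsilon f_1,\qquad F_2\circ D=\epsilon^2f_2,$$

with $f_1,f_2$ tempered. Hence $\Theta_\epsilon$ is given by

$$\tilde\xi=\xi+\epsilon f_1,\qquad \tilde y=\frac{\epsilon(\xi)}{\epsilon(\tilde\xi)}\,(y+\epsilon f_2).$$

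For small $\xi>0$, we have $\tilde\xi>\xi/2$, and

$$\frac{\epsilon(\xi)}{\epsilon(\tilde\xi)}=\exp\Big(-\frac{\epsilon f_1}{\xi^2(1+\epsilon f_1/\xi)}\Big)=1+\epsilon f_3$$

with $f_3$ tempered. Thus $\tilde\xi-\xi$ and $\tilde y-y$ extend smoothly by zero. The remaining components of $\Theta_\epsilon$ are derivatives of $\tilde y$ with respect to $\tilde\xi$, so they are smooth too. The same argument applies to $(\Theta^{-1})_\epsilon$, which is the inverse of $\Theta_\epsilon$.

The map $\Theta_\epsilon$ fixes $\{\bar y=0\}$ pointwise and satisfies $\tilde y=y+O(2)$. Composing the left chart with it therefore gives an adapted chart with the same linear part. Near the motion, this chart agrees with the left chart for $\xi<0$ and with the right chart for $\xi>\delta$.

Do this at every endpoint. The resulting family $(\xi,\bar y)$ is a coordinate system near each point of $\mathcal J^*$, and it is injective on $\mathcal J^*$. It is therefore a coordinate system near all of $\mathcal J^*$. ∎

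## VI. Stability analysis

We can now prove the main result.

**Theorem 7.** Let $N\ge3$, and let the periodic motion of (1) satisfy Assumption 1. Then Problem 1 is solvable for every controllable pair $(A_0,B_0)$. If $A_0$ is Hurwitz, then the smooth static feedback $u=\varphi(x,0,\dots,0)$ makes $\mathcal X^*$ invariant and locally exponentially stable.

*Proof.* Lemma 2 gives an adapted chart at every point of $\mathcal J^*$. By Lemma 4, condition (11) holds everywhere. Since $m\ge2$, Lemma 5 gives the substitution (12).

By the Brunovský form, the solutions $(z,\nu)$ of (4) correspond to arbitrary functions $y\in\mathbb R^m$ through mutually inverse differential operators with constant coefficients. Composing these with (12) gives a pair $(L_0,P_0)$. Lemma 6 provides an adapted chart $(\xi,y)$ near $\mathcal J^*$ with this linear part.

Define $z$ and $\nu$ from $\bar y$ by the same constant-coefficient formulas. Then G1 holds exactly, and $(\xi,z,\bar\nu)$ is a coordinate system. In these coordinates,

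$$\theta=\xi+O(1),\qquad \eta=X(\xi)z+\sum_jQ_j(\xi)\nu^{(j)}+O(2).$$

On $\mathcal J^*$, it follows that

$$\frac{\partial(\theta,\eta)}{\partial(\xi,z)}=\begin{bmatrix}1&*\\0&X\end{bmatrix},$$

which is invertible. Hence $(x,\bar\nu)$ is a coordinate system near each point of $\mathcal J^*$. It is injective on $\mathcal J^*$ because $x^*$ is an embedding. This proves G2.

The set $\{\bar\nu=0\}$ is preserved by the dynamics and is parameterized by $x$. On it, $u=\varphi(x,0,\dots,0)$. Thus the diffeomorphism $\sigma(\cdot,0,\dots,0)$ maps $\mathcal X^*$ to $\{z=0\}$ and transforms the closed loop into

$$\dot\xi=g(\xi,z),\qquad \dot z=g(\xi,z)A_0z,\qquad g(\xi,0)=1 .$$

Let $A_0$ be Hurwitz, and let $\Pi\succ0$ solve $A_0^\top\Pi+\Pi A_0=-I$. On a small sublevel set of $z^\top\Pi z$, we have $g\ge1/2$. There,

$$\frac{d}{dt}\,z^\top\Pi z\le-\tfrac12\|z\|^2 .$$

Since $\mathcal X^*$ is compact, $\|z\|$ is comparable to the distance from $x$ to $\mathcal X^*$. This proves local exponential stability. ∎

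**Remark 2.** The maps in (5) depend on $(A_0,B_0)$, so a stabilizing gain should be included in $A_0$ before they are constructed. We do not bound the order $s$ or the size of the neighborhood. On the short arcs where charts are joined, the phase may depend on more than $q$.

## VII. Solvability analysis

For quadratic systems, the signature of $S^0$ shows how restrictive Assumption 1 is. The obstruction below adapts the ruled-manifold argument of Rouchon [23].

**Theorem 8.** Let (1) be quadratic.

(i) Suppose that $S^0$ is indefinite, and possibly degenerate, at every point of the path. Then A1 and A2 can be met at each instant at which

$$\kappa|_{\ker a}\ne0\qquad\text{and}\qquad \big(\pi,S(v,v)\big)\ne(0,0). \tag{14}$$

If (14) holds at one instant, then the motion is a $C^\infty$ limit of periodic motions that satisfy (14) at all instants, with periods tending to $T$. Theorem 7 applies to these motions.

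(ii) Suppose that $S^0$ is definite at $q^*(t_0)$ and that $\pi\ne0$ at $t_0$. Then, near the corresponding point of $\mathcal J^*$, there is

- (a) no orbital chart whose phase is a function of $q$, and
- (b) no coordinate system $(\xi,y,\dot y,\ddot y,\dots)$ with $\xi$ scalar and $y=0$ along the motion.

Part (b) excludes a normal form in ordinary time, like that of [1], even if endogenous dynamic feedback is allowed.

*Proof.* (i) Diagonalizing $S^0$ shows that $\ker a$ is spanned by the vectors $e_0$ with $S^0(e_0,e_0)=0$ and $S^0(e_0,\cdot)\ne0$. Under (14), one of them satisfies $\kappa(e_0)\ne0$. By the implicit function theorem, it extends to an isotropic field. The second condition in (14) implies that $v$ is not a multiple of $e_0$. This proves the first assertion.

Let $\mathcal B$ be the set of pairs $(x,u)$ near the motion at which (14) fails. We show that $\mathcal B$ lies in countably many submanifolds of codimension two.

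Where $\pi\ne0$, the covector $\kappa|_{\ker a}$ is affine in $u$. Its linear part $2\pi S^0(Gu,\cdot)$ has rank at least two, which proves the claim there.

On the hypersurface $\{\pi=0\}$, we have $v\in\ker a$. There $\mathcal B$ lies in the zero set of

$$S(v,v)\,\kappa(v)=-S(v,v)\big(S(v,v)-c\big)\big(2S(v,v)+\ell(v)\big).$$

For each $q$, this is a nonzero polynomial in $v\in\ker a$. At each of its zeros, one of its $v$-derivatives, possibly of order zero, vanishes and has nonzero differential. Its zero set therefore lies locally in finitely many hypersurfaces of $\{\pi=0\}$. This proves the claim.

Now suppose that (14) holds at one instant, and hence on an arc. By Lemmas 2 and 4, system (10) is controllable on every subarc of this arc. This has two consequences:

- the map $(\eta(0),\tilde u)\mapsto\eta(T)-\eta(0)$ defined by (10) is onto;
- at any given $\theta$, periodic solutions of (10) take arbitrary values $(\eta,\tilde u)$.

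For the second, start from the desired values and close the solution by steering on a subarc that avoids $\theta$. By compactness, both statements remain true when $\tilde u$ is restricted to a suitable finite-dimensional space $\mathcal U$ of smooth periodic functions.

Consider the nonlinear system with $\theta$ as phase. By the first statement and the implicit function theorem, its small periodic solutions with $\tilde u\in\mathcal U$ form a manifold $\mathcal M$. By the second, the evaluation map from $\mathbb S\times\mathcal M$ to $(x,u)$-space is a submersion, after $\mathcal M$ is shrunk.

The preimage of $\mathcal B$ thus lies in countably many manifolds of dimension $\dim\mathcal M-1$. Its projection to $\mathcal M$ has measure zero. Points of $\mathcal M$ outside this projection give the required motions.

(ii) Put $\chi=(q,\pi)$. For fixed $\chi$ near its value at $t_0$, the admissible velocities $\dot\chi$ form the set

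$$\{(v,\phi(q,v)):a(v)=\pi\}. \tag{15}$$

This is the graph of a strictly convex or strictly concave function. It meets each line in at most two points.

Suppose that coordinates as in (a) or (b) exist. In case (b), $\dot q=q_\xi\,\dot\xi$ along the motion. Hence $a(q_\xi)\ne0$, and we may replace $\xi$ by a function of $q$ whose derivative along the motion is nonzero. In both cases, then, $\xi$ is a function of $q$. Work in a small coordinate box on which $S^0$ is definite, $\pi\neq0$ and, in case (b), $a(q_\xi)\ne0$.

Write $\chi=\Psi(\xi,y,\dots,y^{(r)})$ with $r$ minimal, using time derivatives in case (b). Since $\chi$ is a submersion, it is not a function of $\xi$ alone. Choose a point and an index $i$ such that $k=\partial\Psi/\partial y_i^{(r)}\ne0$. Note that $d\xi(k)=0$.

Add a small number $\tau$ to $y_i^{(r+1)}$, keeping all other coordinates fixed. This does not change $\chi$, and it produces velocities $\dot\chi(\tau)$ in the set (15).

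In case (a),

$$\dot\chi(\tau)=\dot\xi(\tau)\,\big(\chi'(0)+\tau k\big),\qquad d\xi(\chi'(0))=1 .$$

These velocities are distinct and lie in a plane through the origin. That plane is not contained in the hyperplane $\{a(v)=\pi\}$, because $\pi\ne0$.

In case (b),

$$\dot\chi(\tau)=\dot\chi(0)+\tau k+\big(\dot\xi(\tau)-\dot\xi(0)\big)\Psi_\xi,\qquad d\xi(\Psi_\xi)=1 .$$

These velocities are distinct and lie in an affine plane. That plane is not contained in the hyperplane, because $a(q_\xi)\ne0$.

In either case, infinitely many points of (15) lie on one line. This is a contradiction. ∎

In particular, consider an instant at which $S^0$ is nondegenerate, $\pi\ne0$ and $\kappa|_{\ker a}\ne0$. There, an orbital chart whose phase is a function of $q$ exists if and only if $S^0$ is indefinite.

**Remark 3.** Suppose that $S^0$ is indefinite and that (14) holds along the whole motion. The implicit function theorem used above gives a nearby periodic motion for every quadratic model that is sufficiently $C^3$-close to (1). Indefiniteness and (14) are open conditions, so Theorem 7 applies to the new motion. Time-scaled QSTFL is therefore possible on an open set of quadratic models.

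## VIII. Examples

### A. Example 1: planar rotorcraft with a rate-dependent side force

Let $p\in\mathbb R^2$ be the position, and let $R_1=(\cos\psi,\sin\psi)$ and $R_2=(-\sin\psi,\cos\psi)$ be the body axes. Consider

$$\ddot p=F(p,\dot p,\psi)+u_1R_2+\varepsilon\dot\psi R_1,\qquad \ddot\psi=u_2 .$$

The smooth function $F$ collects gravity and aerodynamic forces, and $\varepsilon$ is a constant. Here

$$\pi=\langle R_1,\dot p\rangle,\qquad \phi=\big(\langle R_2,\dot p\rangle+\varepsilon\big)\dot\psi+\langle R_1,F\rangle .$$

The field $\partial_\psi$ is isotropic for every $F$, and

$$\kappa(\partial_\psi)=\pi\big(u_1-\langle R_1,F_\psi\rangle\big)-\varepsilon E .$$

For $\varepsilon=0$ and constant $F$, condition A2 becomes $\pi u_1\ne0$. This says that the thrust is nonzero and is not tangent to the path.

In Lemma 2, $h$ is a cross-track error and $\beta=-\varepsilon$. Let $\gamma$ be the direction angle of $\dot p$. Where $\pi\ne0$, a first integral of $V$ is

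$$\zeta=\|\dot p\|-\varepsilon\operatorname{artanh}\big(\sin(\psi-\gamma)\big).$$

The side force is thus absorbed by one correction to the speed output.

On a simple closed path flown without a net rotation of the vehicle, the thrust axis must become tangent to the path. Theorem 3 then does not apply. For constant $F$, however, translation along $R_2$ is a second isotropic field. At an instant of tangency,

$$\kappa(R_2)=-2E\dot\psi,\qquad E=\dot\psi\langle R_2,\dot p\rangle-\langle R_1,F\rangle .$$

Hence A1 and A2 hold at such an instant whenever $E\dot\psi\ne0$, and these tangencies do not obstruct Theorem 7.

### B. Example 2: a system that is not flat

Let $q_2\in\mathbb R/\mathbb Z$, and let $q_1$ and $q_3$ be near zero. Consider

$$L=\tfrac12\dot q_1^2+q_3\dot q_1\dot q_2+(1+q_1)\dot q_2^2+\tfrac12\dot q_3^2-q_1(1-q_3^2),$$

with $q_2$ and $q_3$ actuated. Then $\pi=\dot q_1+q_3\dot q_2$ and $\phi=\dot q_2^2+q_3^2-1$.

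The curve $q^*(t)=(0,t,0)$ is a periodic motion. The field $e=\partial_{q_3}$ is isotropic and independent of $\dot q^*$, and $\kappa(e)=2$. Theorem 7 therefore applies.

Near the motion, $q_3=(\pi-\dot q_1)/\dot q_2$. Hence

$$\dot\pi=\dot q_2^2+\frac{(\pi-\dot q_1)^2}{\dot q_2^2}-1 .$$

Along the motion, the Hessian of the right side in $(\dot q_1,\dot q_2)$ is $2I$. The nearby admissible velocities of $(q_1,q_2,\pi)$ thus lie on a strictly convex graph.

Suppose that a flat output $y$ existed near a point of $\mathcal J^*$, and let $r$ be the highest order of its derivatives occurring in $(q_1,q_2,\pi)$. Varying a suitable derivative of order $r+1$ would produce a line segment in this graph, as in [23]. So the system is not flat near any point of $\mathcal J^*$.

## IX. Conclusions

For mechanical systems with one degree of underactuation and $N\ge3$, time-scaled QSTFL does not require flatness. Under Assumption 1, one quasi-static feedback linearizes all transverse states near a whole periodic orbit (Theorem 7). For quadratic systems with $S^0$ indefinite along the path, any periodic motion that satisfies (14) at one instant can be perturbed so that the assumption holds (Theorem 8).

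Three cases remain open here. We do not decide whether the indefinite case admits a linearization in ordinary time. In the definite case, we do not exclude phases that depend on velocities or inputs. The results also do not cover two or more degrees of underactuation, which is the case of non-flat models of the spatial quadrotor.

## References

[1] M. Al Lawati and A. Akhtar, "Path-following control of a quadrotor using quasi-static transverse feedback linearization," arXiv:2606.23218, 2026.

[2] A. Banaszuk and J. Hauser, "Feedback linearization of transverse dynamics for periodic orbits," *Syst. Control Lett.*, vol. 26, 1995.

[3] C. Nielsen and M. Maggiore, "On local transverse feedback linearization," *SIAM J. Control Optim.*, vol. 47, no. 5, 2008.

[4] E. Delaleau and J. Rudolph, "Control of flat systems by quasi-static feedback of generalized states," *Int. J. Control*, vol. 71, no. 5, 1998.

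[5] C. Gstöttner, B. Kolar, and M. Schöberl, "Tracking control for $(x,u)$-flat systems by quasi-static feedback of classical states," arXiv:2110.12995.

[6] M. Rathinam and R. M. Murray, "Configuration flatness of Lagrangian systems underactuated by one control," *SIAM J. Control Optim.*, vol. 36, no. 1, 1998.

[7] G. Hartl, C. Gstöttner, B. Kolar, and M. Schöberl, "Exact linearization of minimally underactuated configuration flat Lagrangian control systems by quasi-static feedback of classical states," arXiv:2310.13371.

[8] T. J. Klotz and P. J. Vassiliou, "Flatness of the generic under-actuated 6-degrees-of-freedom unmanned surface vessel," arXiv:2609.05785, 2026.

[9] A. Shiriaev, J. W. Perram, and C. Canudas-de-Wit, "Constructive tool for orbital stabilization of underactuated nonlinear systems: Virtual constraints approach," *IEEE Trans. Autom. Control*, vol. 50, no. 8, 2005.

[10] A. Mohammadi, M. Maggiore, and L. Consolini, "Dynamic virtual holonomic constraints for stabilization of closed orbits in underactuated mechanical systems," arXiv:1702.03948.

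[11] S. Finet and L. Praly, "Feedback linearization of the transverse dynamics for a class of one degree underactuated systems," in *Proc. IEEE Conf. Decision and Control*, 2015.

[12] J. W. Grizzle, C. H. Moog, and C. Chevallereau, "Nonlinear control of mechanical systems with an unactuated cyclic variable," *IEEE Trans. Autom. Control*, vol. 50, no. 5, 2005.

[13] M. Fliess, J. Lévine, P. Martin, and P. Rouchon, "A Lie–Bäcklund approach to equivalence and flatness of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 44, no. 5, 1999.

[14] P. Martin and P. Rouchon, "Any (controllable) driftless system with 3 inputs and 5 states is flat," *Syst. Control Lett.*, vol. 25, 1995.

[15] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.

[16] C. S. Ballantine, "Products of positive definite matrices. III," *J. Algebra*, vol. 10, 1968.

[17] F. Bullo and K. M. Lynch, "Kinematic controllability for decoupled trajectory planning in underactuated mechanical systems," *IEEE Trans. Robot. Autom.*, vol. 17, no. 4, 2001.

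[18] J. Cortés and S. Martínez, "Configuration controllability of mechanical systems underactuated by one control," *SIAM J. Control Optim.*, vol. 41, no. 6, 2003.

[19] P. Brunovský, "Controllability and linear closed-loop controls in linear periodic systems," *J. Differential Equations*, vol. 6, 1969.

[20] M. Abdelgalil and T. T. Georgiou, "Collective steering in finite time: Controllability on $\mathrm{GL}^+(n,\mathbb R)$," arXiv:2411.18766.

[21] A. Quadrat and D. Robertz, "Computation of bases of free modules over the Weyl algebras," *J. Symbolic Comput.*, vol. 42, 2007.

[22] H. Bass, E. H. Connell, and D. L. Wright, "Locally polynomial algebras are symmetric algebras," *Invent. Math.*, vol. 38, 1977.

[23] P. Rouchon, "Necessary condition and genericity of dynamic feedback linearization," *J. Math. Syst. Estim. Control*, 1994.
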